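# Imbalance Determines the Rate of the Overparameterized Preconditioned Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Overparameterized Preconditioned Subgradient Algorithm (OPSA) of Giampouras, Cai and Vidal recovers an asymmetric matrix of unknown rank from corrupted measurements, using a preconditioner with fixed damping. We ask how its speed depends on the way the initial matrix is split into two factors. From an explicit imbalanced split, the unchanged algorithm matches, up to absolute constants, the rate and basin of attraction known when the rank is given. No damping schedule is needed. From the usual balanced split with small error $e_0$, it needs $\Theta(1/\varepsilon)$ iterations to reach accuracies $\varepsilon$ between the orders $e_0^2$ and $e_0$, on almost every sharp $\ell_1$ sensing problem. A more accurate balanced start therefore has a longer slow phase, and the published linear rate for OPSA is false as stated. We derive this from a two-sided formula for the iteration complexity in terms of the imbalance.

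## 1 Introduction

A standard way to recover a rank-$r$ matrix $X_\star\in\mathbb R^{m\times n}$ from corrupted data is to minimize a nonsmooth convex loss $\mathcal L(LR^\top)$ over factors with $d\ge r$ columns. When $d=r$, the scaled subgradient method (ScaledSM) [9] reaches accuracy $\varepsilon$ in $O(\chi^2\log(1/\varepsilon))$ iterations, where $\chi$ is the condition number of the loss. The condition number $\kappa$ of $X_\star$ plays no role.

When $d>r$, the preconditioners of ScaledSM degenerate. OPSA [7] damps them with a fixed $\lambda>0$:

$$
\begin{aligned}
L_{t+1}&=L_t-\eta_tS_tR_t(R_t^\top R_t+\lambda I)^{-1},\\
R_{t+1}&=R_t-\eta_tS_t^\top L_t(L_t^\top L_t+\lambda I)^{-1},
\end{aligned}
\qquad S_t\in\partial\mathcal L(L_tR_t^\top).\tag{1}
$$

Damping breaks a symmetry. Without it, the starts $(L_0,R_0)$ and $(L_0Q,R_0Q^{-\top})$ generate the same matrices $L_tR_t^\top$, and with it they do not. The analysis in [7] uses a distance that is invariant under this change, so it cannot tell such starts apart. This suggests a question.

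> **Q:** *With the damping fixed, how does the iteration complexity of OPSA depend on the factorization of the initial matrix?*

| Method | Rank | Damping | Local iteration complexity |
|---|---|---|---|
| ScaledSM [9] | $d=r$ | none | $O(\chi^2\log\frac1\varepsilon)$ |
| Levenberg–Morrison–Marquardt [4] | $d\ge r$ | tends to $0$ | $O(\omega^{-1}\chi^2\log\frac1\varepsilon)$ |
| OPSA, balanced starts (Corollary 5.9) | $d>r$ | fixed | $\Theta(1/\varepsilon)$ for the worst start |
| **OPSA, imbalanced start (Theorem 5.4)** | $d\ge r$ | fixed | $O(\chi^2\log\frac1\varepsilon)$ |

*Table 1. Guarantees for nonsmooth asymmetric recovery. The small step multiplier $\omega$ is discussed in Section 2.*

### 1.1 Main Contributions

We start OPSA from factors with $R_0^\top R_0-L_0^\top L_0=\delta I$ and initial error $e_0$.

- **Linear convergence with fixed damping.** For $\lambda\le\delta\le\sigma_r(X_\star)^2/\lambda$, OPSA converges at rate $1-c/\chi^2$ from errors up to $c\sqrt{\lambda\delta}/\chi$. The constant $c$ is absolute (Theorem 5.4).
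- **A rate formula.** OPSA converges exactly from every start near the balanced solution. Its complexity is bounded above and below by integrals $\int_\varepsilon^{e_0}\frac{dx}{x(x+\delta')}$, where $\delta'$ measures the imbalance of the limit (Theorem 5.5).
- **The imbalance that OPSA creates.** The limiting imbalance is $(1+o(1))\delta+O(e_0^2)$ (Theorem 5.6), and the order $e_0^2$ is attained (Proposition 6.1). Together with the rate formula, this refutes the main theorem of [7] on generic sensing problems (Remark 5.10).

### 1.2 Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For $F=(L,R)$, put
$$X=LR^\top,\qquad D=X-X_\star,\qquad e=\|D\|,\qquad g=\mathcal L(X)-\mathcal L(X_\star).$$
The iteration complexity is $T(\varepsilon)=\min\{t:e_t\le\varepsilon\}$.

Unless called absolute, the constants $c,C$ and those in $\lesssim,\asymp,O(\cdot)$ may depend on $m,n,d,X_\star,\lambda$ and on the parameters $M,\mu,\nu,\zeta$ below. They never depend on the start, $\delta$, $t$ or $\varepsilon$. A term $o(1)$ tends to zero as the neighborhood of the balanced solution shrinks.

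## 2 Related Work

**Damped preconditioners.** For smooth symmetric problems, linear convergence is known with damping proportional to the error [13]. With fixed damping and small initialization, it is known down to an accuracy set by the initialization [12]. The closest nonsmooth result is that of Díaz, Jiang and Labassi [4], who damp the full Gauss–Newton matrix and send the damping to zero. Their squared error contracts by $1-\omega/(8\chi^2)$, where the step multiplier $\omega$ is at most an alignment constant divided by $\chi$ [4, Theorem 4.1, Corollary 5.15]. Theorem 5.4 has neither this factor nor a damping schedule.

**Imbalance and slow convergence.** The idea that imbalance restores linear convergence comes from Xiong, Ding and Du [11]. They treat gradient descent on least squares with a small restricted isometry constant, and they accelerate it by one refactorization. Josz and Ouyang [8] show that overparameterized $\ell_1$ factorization has Kurdyka–Łojasiewicz exponent $0$ at almost every minimizer and $1/2$ in general. Sublinear upper bounds are known for the symmetric subgradient method [5]. For gradient descent with a balancing penalty, [2] gives a sublinear bound and a tight example. Our bounds are two-sided, allow any finite $\chi$, and apply to generic instances.

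**Proof techniques.** The proof of Theorem 5.4 builds on the analysis of sharp weakly convex functions in [3] and the scaled norms of [9]. Gradient flow conserves $R^\top R-L^\top L$ [6]. OPSA does not, even to first order, so Theorem 5.6 needs a separate argument.

## 3 Problem Formulation

Let $X_\star=U_\star\Sigma V_\star^\top$ be a compact SVD, with $1\le r\le d\le\min(m,n)$. For a convex loss $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$, we consider
$$\min_{L\in\mathbb R^{m\times d},\ R\in\mathbb R^{n\times d}}\mathcal L(LR^\top).$$
A *solution* is a pair with $LR^\top=X_\star$. The balanced solution is $F_\star=([U_\star\Sigma^{1/2},0],[V_\star\Sigma^{1/2},0])$. The *surplus part* of $F$ is
$$N(F)=\begin{bmatrix}(I-U_\star U_\star^\top)L\\(I-V_\star V_\star^\top)R\end{bmatrix}.$$
At a solution, the two blocks of $N(F)$ have orthogonal row spaces. Each surplus direction is then carried by at most one factor, so the singular values of $N(F)$ measure imbalance.

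### 3.1 Matrix Sensing

The main example has data $y_i=\langle\Omega_i,X_\star\rangle+\xi_i$ for $1\le i\le p$, with a sparse corruption vector $\xi$, and loss
$$\mathcal L(X)=\frac1p\sum_i|\langle\Omega_i,X\rangle-y_i|.\tag{2}$$
We use the subgradient $\frac1p\sum_i\operatorname{sign}(\langle\Omega_i,X\rangle-y_i)\Omega_i$, with any convention $\operatorname{sign}(0)\in\{-1,0,1\}$.

## 4 OPSA with Prescribed Imbalance

As in [7], we use the Polyak step size
$$\eta_t=\frac{g_t}{\gamma_t},\qquad\gamma_t=\|S_tR_t(R_t^\top R_t+\lambda I)^{-1/2}\|^2+\|S_t^\top L_t(L_t^\top L_t+\lambda I)^{-1/2}\|^2,\tag{3}$$
with $\eta_t=0$ if $e_t=0$. Only the initialization is changed.

**Algorithm 1.** The input is a matrix $X_0$ of rank at most $d$, a damping $\lambda>0$ and an imbalance $\delta\ge0$.

1. Compute an SVD $X_0=U\operatorname{diag}(s_1,\dots,s_d)V^\top$, where $U$ and $V$ have $d$ orthonormal columns.
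2. Put $a_i=\frac12\big(\sqrt{\delta^2+4s_i^2}-\delta\big)$, $L_0=U\operatorname{diag}(\sqrt{a_i})$ and $R_0=V\operatorname{diag}(\sqrt{a_i+\delta})$.
3. Iterate (1) with the step size (3).

These factors satisfy $L_0R_0^\top=X_0$ and $R_0^\top R_0-L_0^\top L_0=\delta I$. The choice $\delta=0$ is the usual balanced start.

## 5 Convergence Analysis

### 5.1 Landscape Assumptions

The first two assumptions are those of [7] and are in force throughout. We put $\chi=M/\mu\ge1$.

**Assumption 5.1 (Restricted Lipschitz continuity).** $|\mathcal L(X)-\mathcal L(X')|\le M\|X-X'\|$ whenever $\operatorname{rank}(X-X')\le2d$.

**Assumption 5.2 (Restricted sharpness).** $\mathcal L(X)-\mathcal L(X_\star)\ge\mu\|X-X_\star\|$ whenever $\operatorname{rank}X\le d$.

The third assumption is used only where stated. It holds almost surely for sensing (Lemma 5.8). Write $S_\perp=(I-U_\star U_\star^\top)S(I-V_\star V_\star^\top)$ and $S_\parallel=S-S_\perp$.

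**Assumption 5.3 (Transversality).** There is $\nu>0$ such that the chosen subgradient satisfies $\|S_\parallel\|\ge\nu$ at every $X\ne X_\star$ of rank at most $d$.

### 5.2 Main Results

The three theorems below are proved in the supplementary material.

**Theorem 5.4 (Linear rate from an imbalanced start).** Suppose that
$$\lambda\le\delta\le\frac{\sigma_r(X_\star)^2}{\lambda}\qquad\text{and}\qquad e_0\le\frac{\sqrt{\lambda\delta}}{3000\chi}.$$
Then, for every choice of subgradients, Algorithm 1 satisfies
$$e_t\le8\Big(1-\frac1{100\chi^2}\Big)^{t/2}e_0.$$

For any $\lambda\le\sigma_r(X_\star)$, the largest admissible $\delta$ gives a basin of radius $\sigma_r(X_\star)/(3000\chi)$. This is the order known for $d=r$ [9], and it exceeds the radius claimed in [7] by a factor of order $\sqrt\kappa$. The choice $\lambda=\delta=3000\chi g_0/\mu$ uses neither $r$ nor $\sigma_r(X_\star)$. It is admissible whenever $0<e_0\le\sigma_r(X_\star)/(3000\chi^2)$.

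We next turn to small imbalance. Define
$$\Psi_\delta(\varepsilon)=\int_\varepsilon^{e_0}\frac{dx}{x(x+\delta)}=\frac1\delta\log\frac{1+\delta/\varepsilon}{1+\delta/e_0},\qquad\Psi_0(\varepsilon)=\frac1\varepsilon-\frac1{e_0}.$$

**Theorem 5.5 (Rate formula).** Let $d>r$, $\lambda>0$ and $\zeta\in(0,1]$. From every $F_0$ sufficiently close to $F_\star$, the iteration (1), (3) converges to a solution $F_\infty$. Put
$$\delta_+=\sigma_1(N(F_\infty))^2,\qquad\delta_-=\sigma_{d-r}(N(F_\infty))^2.$$

(a) For $0<\varepsilon\le e_0/2$, we have $T(\varepsilon)\lesssim\Psi_{\delta_-}(\varepsilon)\le1/\varepsilon$. Moreover, $e_t\lesssim(1-c\delta_-)^{t/2}$.

(b) Suppose Assumption 5.3 holds and $\sigma_{r+1}(X_0)\ge\zeta e_0$. Then $T(\varepsilon)\gtrsim\Psi_{\delta_+}(\varepsilon)$ for $0<\varepsilon\le\zeta e_0/8$.

The condition on $\sigma_{r+1}(X_0)$ says that a fixed fraction of the initial error lies in the surplus rank. The two bounds match when $d=r+1$. For general $d$, the next theorem computes both $\delta_+$ and $\delta_-$ from the start.

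**Theorem 5.6 (Limiting imbalance).** Let $d>r$, let Assumption 5.3 hold, and let $e_0+\delta$ be sufficiently small. Then the conclusions of Theorem 5.5 apply to Algorithm 1, and
$$\delta_\pm=(1+o(1))\,\delta+O(e_0^2)\qquad\text{as }e_0+\delta\to0.$$

Geometrically decaying steps $\eta_t\le Ce_0q^t$, with $q<1$ fixed, cannot rescue an accurate balanced start, by the following bound.

**Proposition 5.7.** Let $L_0^\top L_0=R_0^\top R_0$ and $\operatorname{rank}X_0>r$. If (1) with arbitrary steps $\eta_t\ge0$ gives $X_t\to X_\star$, then $\sum_t\eta_t\ge(\lambda/M)\log2$.

*Proof.* Assumption 5.1 gives $\|S_t\|_{\rm op}\le M$, and $R(R^\top R+\lambda I)^{-1}=(RR^\top+\lambda I)^{-1}R$. So, for $v\in\mathbb R^d$, one step moves each of $L_tv$ and $R_tv$ by at most $(M\eta_t/\lambda)\max(\|L_tv\|,\|R_tv\|)$.

Put $\varphi=\exp(M\sum_t\eta_t/\lambda)-1$. Both vectors stay within $\varphi\|L_0v\|=\varphi\|R_0v\|$ of their initial values. Hence $X_t=(I+Y_t)X_0(I+Y_t')^\top$ with $\|Y_t\|_{\rm op},\|Y'_t\|_{\rm op}\le\varphi$. If $\varphi<1$, then $\sigma_{r+1}(X_t)\ge(1-\varphi)^2\sigma_{r+1}(X_0)>0$ for all $t$, which excludes convergence. ∎

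### 5.3 Iteration Complexity for Matrix Sensing

Suppose the $\Omega_i$ are standard Gaussian and a fixed set of $p_sp$ measurements is corrupted, with $p_s<1/2$. If $p\ge C(m+n)d(1-2p_s)^{-2}\log\frac2{1-2p_s}$, then with high probability Assumptions 5.1 and 5.2 hold with $\chi\le C/(1-2p_s)$ [1, 9]. Under the hypotheses of Theorem 5.4, this gives
$$T(\varepsilon)\le C(1-2p_s)^{-2}\log(8e_0/\varepsilon)\qquad(\varepsilon\le e_0),$$
with absolute constants. Small imbalance behaves very differently on the same instances.

**Lemma 5.8.** Fix $X_\star$, and let $(\Omega_1,\dots,\Omega_p)$ have a joint density. Almost surely, if the loss (2) satisfies Assumption 5.2, it also satisfies Assumption 5.3.

*Proof.* For each of the finitely many nonzero $z\in\{-1,0,1\}^p$, the matrix $(\sum_iz_i\Omega_i)_\parallel$ is almost surely nonzero. The zero sign vector cannot occur at $X\ne X_\star$, because $\langle S,D\rangle\ge g>0$. ∎

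**Corollary 5.9.** Let $d>r$ and let Assumption 5.3 hold. Run Algorithm 1 with $e_0+\delta$ sufficiently small and $\sigma_{r+1}(X_0)\ge\zeta e_0$. If $0<\varepsilon\le\zeta e_0/8$ and $\delta+\varepsilon\ge Ce_0^2$, then
$$T(\varepsilon)\asymp\Psi_\delta(\varepsilon).$$
For the balanced start $\delta=0$,
$$T(\varepsilon)\asymp\frac1\varepsilon\quad\text{if }Ce_0^2\le\varepsilon\le\frac{\zeta e_0}8,\qquad\qquad T(\varepsilon)\gtrsim\frac1{e_0^2}\log\frac{2e_0^2}\varepsilon\quad\text{if }\varepsilon\le e_0^2.$$

*Proof.* If $\delta+\varepsilon\ge Ce_0^2$, Theorem 5.6 gives $x+\delta_\pm\asymp x+\delta$ for all $x\ge\varepsilon$. If $\delta=0$, it gives $\delta_+\lesssim e_0^2$. Apply Theorem 5.5. ∎

**Remark 5.10.** The main theorem of [7] (Theorem 5.4 there) takes $\lambda=\sigma_r(X_\star)/20$ and implies $T(\varepsilon)\lesssim\log(1/\varepsilon)$ uniformly over a neighborhood of $F_\star$. Take the balanced factors of $X_0=X_\star+8\varepsilon uv^\top$, with unit vectors $u\perp U_\star$ and $v\perp V_\star$. Corollary 5.9 gives $T(\varepsilon)\gtrsim1/\varepsilon$. So, for $d>r$, that theorem fails on almost every sensing instance that satisfies its assumptions.

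One invalid step is [7, Lemma A.2.2], which bounds the distance used there by a multiple of $e$. For this $X_0$, that distance is at least $\sqrt{2\lambda e_0}$.

## 6 Two Exact Examples

Corollary 5.9 gives only a lower bound for a balanced start below accuracy $e_0^2$. Both that bound and the upper bound $1/\varepsilon$ can be attained.

**Proposition 6.1.** Let $n=d=2$ and $m\in\{2,3\}$, and write $E_{ij}$ for the matrix units. Take $X_\star=E_{11}$ and $\mathcal L(X)=\sum_{ij}|D_{ij}|$. Use the sign subgradient, with $\operatorname{sign}(0)=1$ in positions $(1,1),(2,2),(3,2)$ and $\operatorname{sign}(0)=0$ elsewhere. Start from the balanced factors of $E_{11}+e_0E_{22}$, with $e_0$ small. Then, for all $\varepsilon\le e_0/8$:

- if $m=2$, then $\delta_\pm=0$ and $T(\varepsilon)\asymp1/\varepsilon$;
- if $m=3$, then $\delta_\pm\asymp e_0^2$ and $T(\varepsilon)\asymp\Psi_{e_0^2}(\varepsilon)$.

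In the second case, the discrete steps create imbalance. Convergence is eventually linear, at a cost of order $e_0^{-2}$ iterations per digit. This mechanism may explain the linear curves reported in [7], although our local theorems do not establish that for those experiments.

## 7 Conclusions

With fixed damping, the rate of OPSA is set by the imbalance in the surplus directions. A balanced start leaves the algorithm to create this imbalance, and it creates only $O(e_0^2)$. Supplying the imbalance at the start recovers the guarantees of the known-rank case.

All our convergence results are local, and the constants in Theorems 5.5 and 5.6 depend on the instance. We do not determine whether $\delta_->0$ for almost every balanced start.

---

# Supplementary Material

## A.1 Setup

Put $A=L^\top L+\lambda I$ and $B=R^\top R+\lambda I$. For $Z=(H,K)$, define
$$\|Z\|_{[F]}^2=\|HB^{1/2}\|^2+\|KA^{1/2}\|^2=\|HR^\top\|^2+\|LK^\top\|^2+\lambda\|Z\|^2,$$
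with inner product $\langle\cdot,\cdot\rangle_{[F]}$. One step of OPSA is $F^+=F-\eta G$, where $G=(SRB^{-1},S^\top LA^{-1})$ and $\|G\|_{[F]}^2=\gamma$.

Convexity and Assumption 5.1 give $\langle S,Y\rangle\le M\|Y\|$ when $\operatorname{rank}Y\le2d$. Taking $Y=SRB^{-1}R^\top$ and $Y=LA^{-1}L^\top S$ gives $\gamma\le2M^2$. Thus
$$\mu e\le g\le Me,\qquad g\le\langle S,D\rangle,\qquad\eta^2\gamma=\eta g\ge\frac{e^2}{2\chi^2}.\tag{4}$$
For any solution $\bar F$ and $Z=(H,K)=F-\bar F$,
$$D=HR^\top+LK^\top-HK^\top,\qquad\langle G,Z\rangle_{[F]}=\langle S,D+HK^\top\rangle\ge g-M\|HK^\top\|.\tag{5}$$

We choose coordinates in which $X_\star=\operatorname{diag}(\Sigma,0)$, put $k=d-r$, and write
$$L=\begin{bmatrix}L_1\\L_2\end{bmatrix}=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&\ell\end{bmatrix},\qquad R=\begin{bmatrix}R_1\\R_2\end{bmatrix}=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&\rho\end{bmatrix},$$
with $r\times r$ upper left blocks. Up to zero padding, $N(F)=[L_2;R_2]$ and $S_\perp=S_{22}$.

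## A.2 Auxiliary Lemmata

**Lemma A.1.** Under the hypotheses of Theorem 5.4, put $\tau=\sqrt{\lambda\delta}$, $\theta=1/(150\chi)$ and $\|\cdot\|_0=\|\cdot\|_{[F_0]}$. Suppose $\|F-F_0\|_0\le\theta\tau$.

(i) For all $Z=(H,K)$, we have $(1-\theta)\|Z\|_0\le\|Z\|_{[F]}\le(1+\theta)\|Z\|_0$ and $\|HK^\top\|\le\|Z\|_0^2/(2\tau)$.

(ii) Some solution $\bar F$ satisfies $\|F-\bar F\|_0\le5e$.

*Proof.* (i) We have $A_0\succeq\lambda I$ and $B_0\succeq\delta I$. This gives the bound on $HK^\top$, and also
$$\|(L-L_0)A_0^{-1/2}\|\le\theta,\qquad\|(R-R_0)B_0^{-1/2}\|\le\theta.$$
So $[L;\sqrt\lambda I]A_0^{-1/2}$ is within $\theta$ of an isometry, and $(1-\theta)^2A_0\preceq A\preceq(1+\theta)^2A_0$. The same holds for $B$.

(ii) Put $\sigma=\sigma_r(X_\star)$, so that $\lambda\le\tau\le\sigma$. Expanding $X-X_0$ gives
$$e\le e_0+\sqrt2\theta\tau+\theta^2\tau/2\le0.01\tau.$$
For $i\le r$, we have $s_i\ge0.999\sigma$ and $a_i=s_i^2/(a_i+\delta)\ge s_i^2/(s_i+\delta)$. Hence $a_i/\lambda\ge s_i^2/(\sigma s_i+\sigma^2)\ge0.499$, and $\sqrt{a_i/(a_i+\lambda)}\ge0.57$. The first $r$ columns $U_r$ of $U$ satisfy $\|(I-U_\star U_\star^\top)U_r\|\le e_0/s_r\le0.001$. Therefore
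$$\sigma_r(L_1A_0^{-1/2})\ge0.57\cdot0.999-\theta\ge\tfrac12.$$

Put $K^\top=A_0^{-1/2}(L_1A_0^{-1/2})^\dagger U_\star^\top D$ and $\bar R=R-K$. Then $\|KA_0^{1/2}\|\le2e$ and $L_1\bar R^\top=U_\star^\top X_\star$. So the rows of $X_\star$ lie in the column space of $\bar R$, and some $H$ satisfies
$$H\bar R^\top=L\bar R^\top-X_\star=D-LK^\top.$$
The pair $(L-H,\bar R)$ is a solution.

Since $\delta\ge\lambda$, we have $\sigma_d(\bar RB_0^{-1/2})\ge2^{-1/2}-\theta-2e/\tau\ge2/3$. Hence $\|HB_0^{1/2}\|\le\frac32(e+2(1+\theta)e)\le4.53e$. Finally, $4.53^2+2^2\le25$. ∎

In the remaining lemmata, $d>r$ and $F$ lies in a small neighborhood of $F_\star$. Define
$$\Phi(F)=\min\{\|F-\bar F\|_{[F]}^2:\bar F\text{ a solution}\}.$$

**Lemma A.2 (Error bound).** If $e>0$, then $\Phi(F)\lesssim e^2/(e+\sigma_k(N(F))^2)$. In particular, $\Phi\lesssim e$.

*Proof.* Let $Q=[R_1^\top X_{11}^{-1}\Sigma^{1/2},\,Q_2]$ with $Q_2=[-L_{11}^{-1}L_{12};I]$. Then $Q=I+o(1)$. The map $(L,R)\mapsto(LQ,RQ^{-\top})$ preserves products and changes distances by bounded factors.

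The transformed pair has top block rows $[\Sigma^{1/2},0]$ and $[X_{11}^\top\Sigma^{-1/2},0]$. Its blocks $L_{21},R_{21}$ and its product $\ell\rho^\top$ are therefore $O(e)$. Rotate the last $k$ columns so that the columns $\ell_i$ of $\ell$ are orthogonal. Then
$$\sum_i\|\ell_i\|^2\|\rho_i\|^2=\|\ell\rho^\top\|^2\lesssim e^2,\qquad\|\ell_i\|^2+\|\rho_i\|^2\ge v:=\sigma_k([\ell;\rho])^2.$$
For each $i$, replace the shorter of $\ell_i,\rho_i$ by zero, and call the results $\bar\ell,\bar\rho$. The pair $(\operatorname{diag}(\Sigma^{1/2},\bar\ell),\operatorname{diag}(\Sigma^{1/2},\bar\rho))$ is a solution. Its squared distance from the transformed pair is $O(e^2+\min(e,e^2/v))=O(e^2/(e+v))$.

Let $\bar F$ be this solution transformed back. Since $\bar L_2\bar R_2^\top=0$, the nonzero singular values of $N(\bar F)$ are those of $\bar L_2$ together with those of $\bar R_2$. They are therefore comparable to those of $[\bar\ell;\bar\rho]$. This gives $\sigma_k(N(F))\lesssim\sqrt v+\sqrt e$, and the claim follows. ∎

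Lemma A.2 only bounds the error term in (5) by $O(e)$, which could cancel all progress. At a nearest solution the term is smaller.

**Lemma A.3.** Let $\bar F$ attain $\Phi(F)$, and let $(H,K)=F-\bar F$. Then $\|HR^\top\|+\|LK^\top\|\lesssim e$ and $\|HK^\top\|=o(e)$.

*Proof.* By Lemma A.2, $H,K=O(\sqrt e)$.

We first obtain a Lagrange multiplier. Let $\mathcal J(Y,Y')=Y\bar R^\top+\bar LY'^\top$. If $\mathcal J(Y,Y')=0$, then $Y\bar R^\top=-\bar LY'^\top$ has the form $\bar L\Theta\bar R^\top$. So $\ker\mathcal J$ is spanned by directions of three types:

- $(\bar L\Theta,-\bar R\Theta^\top)$;
- $(Y,0)$ with $Y\bar R^\top=0$;
- $(0,Y')$ with $\bar LY'^\top=0$.

Each is the velocity of a curve of solutions through $\bar F$. By optimality, $(HB,KA)\perp\ker\mathcal J$. Hence $HB=\Lambda\bar R$ and $KA=\Lambda^\top\bar L$ for some $\Lambda$.

Put $\bar H=\Lambda\bar R\bar B^{-1}$ and $\bar K=\Lambda^\top\bar L\bar A^{-1}$. Since $A-\bar A$ and $B-\bar B$ are $O(\sqrt e)$, we have $\bar H=H+O(e)$ and $\bar K=K+O(e)$. Consequently $\bar H\bar R^\top+\bar L\bar K^\top=D+O(e)=O(e)$. The two summands have inner product
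$$\operatorname{tr}\big(\bar R\bar B^{-1}\bar R^\top\,\Lambda^\top\bar L\bar A^{-1}\bar L^\top\Lambda\big)\ge0,$$
so each of them is $O(e)$. This proves the first claim.

Next, $\bar H=\Lambda(\bar R\bar R^\top+\lambda I)^{-1}\bar R$ and $\bar K^\top=\bar L^\top(\bar L\bar L^\top+\lambda I)^{-1}\Lambda$. Since $\bar R\bar L^\top=X_\star^\top=\bar R\bar L_1^\top\Sigma^{-1}\bar R_1\bar L^\top$, we get
$$\bar H\bar K^\top=(\bar H\bar L_1^\top)\,\Sigma^{-1}\bar R_1\bar K^\top.$$
Here $\bar H\bar L_1^\top=\bar H\bar R_1^\top+\bar H(\bar L_1-\bar R_1)^\top=o(\sqrt e)$, because $L_1=R_1$ at $F_\star$. Thus $HK^\top=\bar H\bar K^\top+O(e^{3/2})=o(e)$. ∎

**Lemma A.4 (Descent).** The step (3) is well defined, and $\Phi(F^+)\le\Phi(F)-\frac12\eta g$.

*Proof.* Assume $e>0$, and let $Z=F-\bar F$ be as in Lemma A.3. By (5), $\langle G,Z\rangle_{[F]}\ge(1-o(1))g$. So $\gamma>0$, and the step length $b=\eta\sqrt\gamma=g/\sqrt\gamma$ is $O(\sqrt e)$. With $Z^+=(H^+,K^+)=Z-\eta G$,
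$$\|Z^+\|_{[F]}^2\le\Phi(F)-(1-o(1))\eta g.$$
We have $Z^+=O(\sqrt e)$, and Lemma A.3 gives $\|H^+R^\top\|+\|LK^{+\top}\|\lesssim e+b$. The second formula for the norm in Section A.1 now yields
$$\|Z^+\|_{[F^+]}^2-\|Z^+\|_{[F]}^2\lesssim(e+b)\,b\sqrt e+b^2e\lesssim\sqrt e\,\eta g,$$
where we used $b\lesssim\eta$ and $b^2=\eta g$. Finally, $\Phi(F^+)\le\|Z^+\|_{[F^+]}^2$. ∎

The *epoch* starting at time $s$ consists of the times $s\le t<s'$, where $s'$ is the first time with $\Phi_{s'}\le\Phi_s/2$.

**Lemma A.5 (Confinement).** If $F_0$ is close enough to $F_\star$, the iterates converge to a solution $F_\infty$, and
$$\|F_t-F_s\|^2\lesssim\Phi_s\lesssim e_s\qquad(s\le t\le\infty).$$
The sum of the $\eta_t$ over any epoch is $O(1)$.

*Proof.* We argue up to the first exit from a neighborhood where the preceding lemmata hold. In an epoch, $g_t\gtrsim e_t\gtrsim\Phi_s$, while $\sum\eta_tg_t\le2\Phi_s$ by Lemma A.4. So $\sum\eta_t=O(1)$.

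Let $\bar F$ attain $\Phi_s$, and put $z_t=\|F_t-\bar F\|_{[\bar F]}$. The inner products at $F_t$ and $\bar F$ differ by $O(z_t)$. So (5) gives $\langle G_t,F_t-\bar F\rangle_{[\bar F]}\ge-Cz_t^2$, and
$$z_{t+1}^2\le(1+C\eta_t)z_t^2+C\eta_tg_t.$$
Hence $z_t^2\lesssim\Phi_s$ for $s\le t\le s'$.

Summing over successive epochs gives $\|F_t-F_s\|\lesssim\sqrt{\Phi_s}$, including at a possible exit time. So no exit occurs when $F_0$ is close enough to $F_\star$. By (4) and Lemmata A.2 and A.4, $\Phi_{t+1}\le\Phi_t-c\Phi_t^2$. Thus $\Phi_t\to0$, and the iterates are Cauchy. ∎

For the last lemma, consider the self-adjoint operator $\mathcal P(S)=SRB^{-1}R^\top+LA^{-1}L^\top S$. With respect to the splitting $S=S_\parallel+S_\perp$, write
$$\mathcal P=\begin{bmatrix}\mathcal A&\mathcal B\\\mathcal B^*&\mathcal C\end{bmatrix}.$$
The blocks are smooth in $F$, and the value $\mathcal A_\star$ at $F_\star$ is positive definite. Directly from the definition,
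$$\mathcal B=O(\|L_2L^\top\|+\|R_2R^\top\|)=O(\|N(F)\|),\qquad\mathcal C=O(\|N(F)\|^2).\tag{6}$$
We split the error into a fast part and a slow part:
$$y=\langle D_\parallel,\mathcal A_\star^{-1}D_\parallel\rangle,\qquad w=\|D_\perp-\mathcal B^*\mathcal A^{-1}D_\parallel\|.$$
Then $w=\|D_\perp\|+o(e)$ and $e^2\asymp y+w^2$.

**Lemma A.6.** Under Assumption 5.3, we have $\eta_t\asymp e_t$ and $e_{t+1}\lesssim e_t$. Moreover, for constants $c_1\in(0,1)$ and $C_1$,
$$y_{t+1}\le(1-c_1)y_t+C_1w_t^2,\qquad|w_{t+1}-w_t|\lesssim e_t(e_t+\delta_+).$$

*Proof.* We have $\gamma=\langle S,\mathcal PS\rangle=\langle S_\parallel,\mathcal A_\star S_\parallel\rangle+o(1)\asymp1$, so $\eta\asymp e$. Multiplying out (1) gives
$$D^+=D-\eta\mathcal P(S)+O(\eta^2).\tag{7}$$
Thus $e^+\lesssim e$ and $D_\parallel^+=D_\parallel-\eta\mathcal A_\star S_\parallel+o(e)$. By (4),
$$y^+=y-2\eta\langle S,D\rangle+2\eta\langle S_\perp,D_\perp\rangle+\eta^2\gamma+o(e^2)\le y-ce^2+Cew.$$
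Young's inequality gives the first recursion.

By (7), the matrix $D_\perp-\mathcal B^*\mathcal A^{-1}D_\parallel$ changes in one step by
$$-\eta(\mathcal C-\mathcal B^*\mathcal A^{-1}\mathcal B)S_\perp+O(e^2),$$
because the terms in $S_\parallel$ cancel. Now use (6) and the bound $\|N(F_t)\|^2\lesssim\delta_++e_t$ from Lemma A.5. ∎

## A.3 Proofs of the Main Results

### A.3.1 Proof of Theorem 5.4

We use the notation of Lemma A.1.

**One step.** Suppose $\|F-F_0\|_0\le\theta\tau$ and $e>0$. Let $\bar F$ be any solution with $z=\|F-\bar F\|_0\le\min(10e,\theta\tau)$. By Lemma A.1(i), $\|G\|_0^2\le1.03\gamma$, and
$$|\langle G,F-\bar F\rangle_0-\langle G,F-\bar F\rangle_{[F]}|\le(2\theta+\theta^2)\|G\|_0\,z\le3\theta Mz.$$
With (5), this gives
$$\langle G,F-\bar F\rangle_0\ge g-3.5\,\theta Mz\ge(1-35\theta\chi)g=\tfrac{23}{30}g.$$
In particular $\gamma>0$, and by (4),
$$\|F^+-\bar F\|_0^2\le z^2-\big(\tfrac{23}{15}-1.03\big)\eta g\le z^2-\frac{e^2}{4\chi^2}.\tag{8}$$

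**The iterates stay in the ball.** Let $h_t$ be the $\|\cdot\|_0$-distance from $F_t$ to the set of solutions. By Lemma A.1(ii), $4h_0\le20e_0\le\theta\tau$. Divide time into stages, each ending when $h_t$ first falls to half its value at the start of the stage.

Suppose stage $j\ge0$ starts at time $s$, with $h_s\le2^{-j}h_0$ and $\|F_s-F_0\|_0\le4(1-2^{-j})h_0$. Let $\bar F$ be a solution nearest to $F_s$. Whenever $\|F_t-\bar F\|_0\le h_s$, we have
$$\|F_t-F_0\|_0\le4(1-2^{-j-1})h_0\le\theta\tau.$$
If the stage has not ended at time $t$, then also $h_s\le2h_t\le10e_t$, and (8) gives $\|F_{t+1}-\bar F\|_0\le h_s$. By induction on $t$ and $j$, all iterates lie in the ball of Lemma A.1, and $h_t\le h_0$.

**The rate.** Apply (8) with a solution nearest to $F_t$. Since $h_t\le5e_t$,
$$h_{t+1}^2\le\Big(1-\frac1{100\chi^2}\Big)h_t^2.$$
Finally, $h_0\le5e_0$, and (5) gives $e_t\le\sqrt2(1+\theta)h_t+h_t^2/(2\tau)\le1.5h_t$. ∎

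### A.3.2 Proof of Theorem 5.5

Convergence is Lemma A.5.

**(a)** Lemma A.5 gives $\delta_-\lesssim\sigma_k(N(F_t))^2+e_t$. Lemmata A.2 and A.4 then yield
$$\Phi_t\lesssim\frac{e_t^2}{e_t+\delta_-},\qquad\Phi_{t+1}\le\Phi_t-ce_t^2.$$
These imply $e_t^2\lesssim\Phi_t$ and $\Phi_{t+1}\le(1-c\delta_-)\Phi_t$, which is the bound on $e_t$.

Put $x_j=2^{-j}e_0$. At time $T(x_j)$ we have $\Phi\lesssim x_j^2/(x_j+\delta_-)$. Every step from then until $T(x_{j+1})$ lowers $\Phi$ by at least $cx_j^2/4$. So $T(x_{j+1})-T(x_j)\lesssim1/(x_j+\delta_-)$. The sum of these bounds over all $j$ with $x_j>\varepsilon$ is $O(\Psi_{\delta_-}(\varepsilon))$.

**(b)** Subtracting the Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$ from the lower right block of $X_0$ leaves a matrix of rank $r$. So $\sigma_{r+1}(X_0)\le\|D_{0,\perp}\|+O(e_0^2)$, and $w_0\ge\zeta e_0/2$. Fix a constant $C_2\ge2C_1/c_1$, depending on $\zeta$, such that $y_0\le C_2w_0^2$.

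Suppose $y_t\le C_2w_t^2$. Then $e_t\lesssim w_t$, and Lemma A.6 gives
$$y_{t+1}\le(1-c_1/2)C_2w_t^2,\qquad|w_{t+1}-w_t|\lesssim w_t(w_t+\delta_+)=o(w_t).$$
So $y_{t+1}\le C_2w_{t+1}^2$, and these bounds hold for all $t$. Each step therefore changes $\int_{w_t}^{w_0}\frac{dx}{x(x+\delta_+)}$ by $O(1)$. Since $w_t\le2e_t$,
$$T(\varepsilon)\gtrsim\int_{2\varepsilon}^{\zeta e_0/2}\frac{dx}{x(x+\delta_+)}\gtrsim\Psi_{\delta_+}(\varepsilon).$$
For the last inequality, note that the interval of integration contains $[2\varepsilon,4\varepsilon]$ and $[\zeta e_0/4,\zeta e_0/2]$. Up to constants, these two pieces dominate the omitted ends of $[\varepsilon,e_0]$. ∎

### A.3.3 Proof of Theorem 5.6

Put $\beta=e_0+\delta>0$, and let $E_t$ consist of the last $k$ columns of $[L_t;R_t]$.

**Step 1: the start.** We use [10, Lemma 5.14]. It states that if $X'$ has rank $r$ and $\|X'-X_\star\|_{\rm op}\le\sigma_r(X_\star)/2$, then the balanced $r$-column factors of $X'$ and $X_\star$ are, after a rotation, at squared distance at most $2\|X'-X_\star\|^2/((\sqrt2-1)\sigma_r(X_\star))$.

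Apply this to the best rank-$r$ approximation of $X_0$, and note that $a_i=s_i+O(\delta)$. After a rotation, the first $r$ columns of $F_0$ are within $O(\beta)$ of those of $F_\star$. Rotations commute with (1) and preserve $\delta_\pm$. Since also $E_0=O(\sqrt\beta)$, Theorem 5.5 applies.

The last $k$ columns $U'$ of $U$ satisfy $\|U'^\top X_\star\|\le2e_0$, and likewise for $V$. So at time $0$,
$$L_{12},R_{12}=O(\beta^{3/2}),\qquad\Delta:=\rho^\top\rho-\ell^\top\ell=\delta I+O(\beta^3).$$

**Step 2: a priori bounds.** Lemmata A.4 and A.5 give $\sum_t\eta_te_t\lesssim\beta$ and $\|E_t\|^2\lesssim\beta$. From $X_{21}=L_{21}R_{11}^\top+\ell R_{12}^\top$ and the corresponding formula for $X_{12}$,
$$L_{21},\ R_{21},\ L_2L^\top,\ R_2R^\top,\ \mathcal B\ =\ O(e+\|E\|^2).\tag{9}$$
Hence $D_\perp=L_{21}R_{21}^\top+\ell\rho^\top=O(e^2+\beta)$, and so $w^2\le C\beta^2+o(y)$. Lemma A.6 now gives $y_{t+1}\le(1-c_1/2)y_t+C\beta^2$. Therefore $e_t\lesssim\beta$ for all $t$.

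Put $x=\|E_\infty\|^2\lesssim\beta$, $J=\log(1/\beta)$ and $\hat\beta=\beta+J^2x$. Let $t_1$ be the first time with $\Phi_{t_1}\le\beta^4$. It occurs within $O(J)$ epochs. Since $\|E_t\|\lesssim\sqrt x+\sqrt{\Phi_t}$, Lemma A.5 gives
$$\sum_{t<t_1}\eta_t\|E_t\|\lesssim\hat\beta^{1/2},\qquad\sum_{t<t_1}\eta_t\|E_t\|^2\lesssim\hat\beta.\tag{10}$$

**Step 3: the tangential parts of the steps cancel.** By (7) and (9),
$$\eta_tS_{t,\parallel}=-\mathcal A_t^{-1}(D_{t+1,\parallel}-D_{t,\parallel})+O\big(\eta_t(e_t+\|E_t\|^2)\big).$$
Let $\alpha_t$ be linear maps with $\|\alpha_t\|\lesssim a$ and $\|\alpha_{t+1}-\alpha_t\|\lesssim a\eta_t$. The maps $\alpha_t\mathcal A_t^{-1}$ satisfy the same bounds. Summation by parts, Step 2 and (10) give
$$\Big\|\sum_{s<t}\eta_s\alpha_s(S_{s,\parallel})\Big\|\lesssim a\hat\beta\qquad(t\le t_1).\tag{11}$$

The increment of $L_1$ is $-\eta[S_{11},S_{12}](RR^\top+\lambda I)^{-1}R$, which involves only $S_\parallel$. Apply (11) to it with $a=1$. Then apply (11) to its last $k$ columns with $a=\sqrt\beta$. This is allowed because $E_t=O(\sqrt\beta)$ and $E_{t+1}-E_t=O(\eta_t\|E_t\|)$. Treating $R_1$ in the same way, we get, for $t\le t_1$,
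$$L_1,R_1=[\Sigma^{1/2},0]+O(\hat\beta),\qquad L_{12},R_{12}=O(\sqrt\beta\,\hat\beta).\tag{12}$$

**Step 4: approximate conservation.** By (9) and (12), both $LL^\top$ and $RR^\top$ have the form $\operatorname{diag}(\Sigma,0)+O(\hat\beta)$. So, for $t<t_1$,
$$\ell^+=\ell-\frac\eta\lambda S_{22}\rho+O(\eta\sqrt\beta\,\hat\beta),\qquad\rho^+=\rho-\frac\eta\lambda S_{22}^\top\ell+O(\eta\sqrt\beta\,\hat\beta).$$
The leading terms cancel in $\Delta$, which leaves
$$\Delta^+-\Delta=O\big(\eta\|E\|\sqrt\beta\,\hat\beta+\eta^2\beta\big).$$
By (10) and $\sum_t\eta_t^2\lesssim\beta$, we obtain $\Delta_{t_1}=\delta I+O(\hat\beta^2)$. Since $F_\infty=F_{t_1}+O(\beta^2)$, this estimate and (12) also hold at the limit.

**Step 5: the limit.** At $F_\infty$ we have $X_{12}=0$, $X_{21}=0$ and $X_{22}=0$. With (12), these give $L_{21},R_{21}=O(\beta\hat\beta)$ and then $\ell\rho^\top=O(\beta^2\hat\beta^2)$. Therefore
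$$(\ell^\top\ell+\rho^\top\rho)^2=\Delta^2+2(\ell^\top\ell\rho^\top\rho+\rho^\top\rho\ell^\top\ell)=\Delta^2+O(\hat\beta^4).$$
By Weyl's inequality, all $k$ eigenvalues of $\ell^\top\ell+\rho^\top\rho$ equal $\delta+O(\hat\beta^2)$. Since $NN^\top=[\ell;\rho][\ell;\rho]^\top+O(\beta^2\hat\beta^2)$, it follows that
$$\delta_\pm=\delta+O(\hat\beta^2),\qquad x\lesssim\delta+\hat\beta^2.$$
Finally, $\hat\beta^2\lesssim\beta^2+J^4\beta x$, and $J^4\beta\to0$. Absorbing the last term gives $x\lesssim\delta+\beta^2$, and so $\hat\beta^2=O(e_0^2)+o(\delta)$. ∎

### A.3.4 Proof of Proposition 6.1

Assumptions 5.1–5.3 hold with $M=\sqrt6$ and $\mu=\nu=1$, and we may take $\zeta=1$. Since $k=1$, we have $\delta_+=\delta_-$. By Theorem 5.5, it suffices to find this number.

If $m=2$, then $L_t=R_t$ is diagonal for all $t$. At the limit $\ell\rho=\ell^2=0$, so $\delta_\pm=0$.

If $m=3$, the factors stay block diagonal, with $\ell\in\mathbb R^2$ and $\rho\in\mathbb R$. Put $u=\|\ell\|^2+\lambda$ and $v=\rho^2+\lambda$. For a sign vector $s\in\{\pm1\}^2$, the updates are
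$$\ell^+=\ell-\eta\rho s/v,\qquad\rho^+=\rho-\eta\langle s,\ell\rangle/u.$$
So $q=u-v$ satisfies
$$
\begin{aligned}
q^+&=\Big(1-\frac{2\eta\rho\langle s,\ell\rangle}{uv}\Big)q+\eta^2\Big(\frac{2\rho^2}{v^2}-\frac{\langle s,\ell\rangle^2}{u^2}\Big)\\
&=(1+O(e^2))\,q+\frac{\eta^2}{u^2}\big(2\|\ell\|^2-\langle s,\ell\rangle^2\big).
\end{aligned}
$$
The second line uses $\rho^2/v^2=\|\ell\|^2/u^2+O(|q|)$. The last bracket is at least $(|\ell_1|-|\ell_2|)^2$. Since $q_0=0$ and $\sum_te_t^2\lesssim e_0$,
$$q_\infty\gtrsim\sum_te_t^2\,(|\ell_{t,1}|-|\ell_{t,2}|)^2.$$

Initially $\ell=(\sqrt{e_0},0)$ and $\rho=\sqrt{e_0}$. By Step 2 of Section A.3.3, each step moves them by $O(e_0^{3/2})$. So for $t\le c/e_0$ they stay within $\sqrt{e_0}/10$ of their initial values, and each such term of the sum is $\gtrsim e_0^3$. Hence
$$\delta_\pm=\|\ell_\infty\|^2+\rho_\infty^2\ge q_\infty\gtrsim e_0^2.$$
Theorem 5.6 gives the matching upper bound. ∎
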